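\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{On the Individual Secrecy Capacity of Broadcast Channels With Message Cognition When the Eavesdropper Is Less Noisy Than One Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wiretap broadcast channel with degraded message sets in which each of two legitimate receivers knows the individual message of the other. Under individual secrecy, the case of an eavesdropper that is better than only one receiver was left open even for the scalar Gaussian channel. We consider discrete memoryless channels in which the eavesdropper is less noisy than one receiver, while the other receiver is arbitrary. We establish a single-letter strong secrecy capacity region, provided that the dominated receiver has an output letter that every input can produce. If the eavesdropper is strictly less noisy, this proviso is not needed and the same region is also the weak secrecy capacity region. Further results concern the transmission of the two individual messages alone. The scalar Gaussian channel is solved for all noise variances, under both weak and strong secrecy. If the eavesdropper and the dominated receiver are equally noisy and the proviso holds, weak secrecy leads to a second single-letter region. At block length $n$ and vanishing error probability $\epsilon_n$, the transition between the two regions occurs at a leakage of order $\sqrt{n\log(1/\epsilon_n)}$. Where these regions differ, both capacity regions are discontinuous in the channel. In contrast, weak and strong secrecy give the same region whenever the eavesdropper is less noisy than neither receiver.
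\end{abstract}

\begin{IEEEkeywords}
broadcast channel, message cognition, individual secrecy, strong secrecy, capacity regions, less noisy channels, Gaussian channels.
\end{IEEEkeywords}

\section{Introduction}
Information theory offers two basic ways to protect a message. Shannon's one-time pad \cite{Shannon} uses a key shared with the receiver. The wiretap codes of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK} use an advantage of the receiver's channel over the eavesdropper's. These codes were first analyzed under weak secrecy, where the leakage is sublinear in the block length. Csisz\'ar \cite{Csiszar} and Maurer and Wolf \cite{MW} later showed that the same rates are achievable under strong secrecy, where the leakage itself vanishes.

Both kinds of protection are available in the broadcast channel (BC) with message cognition, where each of two receivers knows the message intended for the other. This channel models the broadcast phase of bidirectional relaying, and its capacity region without secrecy was found in \cite{KS,Oech}. An eavesdropper was added in \cite{WSB}. Mansour, Schaefer and Boche \cite{MSB} and, independently, Chen, Koyluoglu and Sezgin \cite{CKS} studied \emph{individual secrecy}, under which the messages of each receiver are protected separately, so that one individual message can serve as a key for the other. Both works give capacity results for an eavesdropper that is better than both receivers or worse than both, and \cite{CKS} also treats a deterministic eavesdropper. The general coding scheme of \cite{CKS} was simplified in \cite{TOA}.

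The mixed case, in which the eavesdropper is better than only one receiver, remained open. It is a main motivation for individual secrecy, since joint secrecy allows no positive rate to the dominated receiver \cite[Proposition 1]{CKS}. Even for the scalar Gaussian channel, \cite{CKS} characterizes the mixed case only at low and at high signal-to-noise ratio. The difficulty is in the converse. The dominated receiver knows a message that the eavesdropper does not know, so it may use a different codebook for each value of that message. Standard arguments do not exclude a gain from this freedom.

In this paper we show that there is no such gain. Suppose that the eavesdropper is less noisy than the second receiver, and that either this relation is strict or the second receiver has an output letter that every input can produce. We determine the strong secrecy capacity region of the full four-message model of \cite{MSB}, with no assumption on the first receiver. In particular, this covers every channel with positive transition probabilities on which one receiver has zero wiretap capacity. The codes are built from the ingredients of \cite{MSB,CKS}; the contribution is the converse. It first shows that a few extra erasures hardly change the eavesdropper's information about the message tuple. It then shows that information with this stability can be reproduced from the channel input, which supplies the missing auxiliary random variable.

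For the two individual messages alone, the same idea solves the scalar Gaussian channel for all noise variances. It also yields a sharp law when the eavesdropper and the second receiver are equally noisy, under the same condition on the output letter. The capacity region takes one value for leakage $O(\sqrt n)$, and another for every sublinear leakage that grows faster. Leakage of order $\sqrt n$ is known to be unavoidable for particular constructions, namely capacity-based random codes \cite{BL} and a polar scheme \cite{MV}. In those settings a better code removes the leakage at no loss of rate, whereas our bound applies to all codes. It follows that the capacity region of a finite memoryless channel can be discontinuous in the channel, a behavior known for arbitrarily varying wiretap channels \cite{BSP}. Other distinctions between secrecy criteria arise with non-vanishing error probability \cite{GW} and with general jamming \cite{BCCG}.

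Section \ref{sec:model} describes the model. Section \ref{sec:main} establishes the capacity region for a dominated receiver. Section \ref{sec:ws} compares weak and strong secrecy, and Section \ref{sec:gauss} treats the Gaussian channel. The longer proofs of lemmas are in the Appendix.

\subsection*{Notation}
Logarithms are natural, except that rates in the examples are in bits. We write $\Hh$ and $\I$ for entropy and mutual information, $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$. A Markov chain is written $U-V-X$. Distributions and channels are denoted by $Q$, and their memoryless extensions by $Q^n$. The information density is $\imath(v^n;y^n|u^n)=\log[Q^n(y^n|v^n)/Q^n(y^n|u^n)]$, and similarly without conditioning.

\section{Wiretap BC With Message Cognition}
\label{sec:model}
\subsection{System Model and Channel Comparison}
The channel $Q(y_1,y_2,z|x)$ is memoryless, with legitimate outputs $Y_1,Y_2$ and eavesdropper output $Z$. All alphabets are finite, except in statements about the Gaussian channel of Section \ref{sec:gauss}.

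\begin{definition}
$Z$ is less noisy than $Y$, written $Z\succeq Y$, if $\I(U;Y)\le\I(U;Z)$ for every chain $U-X-(Y,Z)$. It is strictly less noisy, written $Z\succ Y$, if there is an $\eta<1$ with $\I(U;Y)\le\eta\,\I(U;Z)$ for every such chain. We call $Y$ and $Z$ equally noisy, written $Y\equiv Z$, if $Z\succeq Y$ and $Y\succeq Z$. Finally, $Y$ has a common letter $y_0$ if $\beta=\min_xQ(y_0|x)>0$.
\end{definition}

Erasure channels and channels with positive transition probabilities have a common letter. A channel with a common letter is a degraded version of an erasure channel. Hence $Z\succ Y$ whenever $Y$ is obtained by passing $Z$ through such a channel.

We use the following consequence of the Csisz\'ar sum identity \cite[Lemma 7]{CK}:
\begin{equation}
\I(S;Y^n|W)-\I(S;Z^n|W)=\sum_{i=1}^n\big[\I(S;Y_i|U_i)-\I(S;Z_i|U_i)\big],\qquad U_i=(W,Y^{i-1},Z_{i+1}^n).
\label{eq:csum}
\end{equation}

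\begin{lemma}[cf.\ {\cite[Lemma 1]{MSB}}]
\label{lem:ln}
If $Z\succeq Y$ and $(S,W)-X^n-(Y^n,Z^n)$, then $\I(S;Y^n|W)\le\I(S;Z^n|W)$.
\end{lemma}
\begin{IEEEproof}
Given each value of $U_i$, we have $S-X_i-(Y_i,Z_i)$. So every term in \eqref{eq:csum} is nonpositive.
\end{IEEEproof}

\subsection{Secrecy Criteria}
\begin{definition}
A code of length $n$ has four independent uniform messages $M=(M_c,M_0,M_1,M_2)$, a stochastic encoder that maps $M$ to $X^n$, and three decoders. Receiver 1 estimates $(M_c,M_0,M_1)$ from $(Y_1^n,M_2)$. Receiver 2 estimates $(M_c,M_0,M_2)$ from $(Y_2^n,M_1)$. The eavesdropper estimates $M_c$ from $Z^n$. The error probability $P_e$ is the probability that some estimate is wrong. The leakage is
\[
L=\max\big[\I(M_0M_1;Z^n),\ \I(M_0M_2;Z^n)\big].
\]
\end{definition}

\begin{definition}
A pair of positive sequences $(\epsilon_n,\tau_n)$ is admissible if $\epsilon_n\to0$ and $\tau_n=o(n)$. A quadruple $(R_c,R_0,R_1,R_2)$ is achievable with this pair if there are codes with $\frac1n\log|\cM_k|\to R_k$ for each $k$, and with $P_e\le\epsilon_n$ and $L\le\tau_n$ for all large $n$. The closure of the set of these quadruples is $\cC(\epsilon,\tau)$. The weak secrecy capacity region $\cC_w$ is the closure of the union of $\cC(\epsilon,\tau)$ over all admissible pairs. The strong secrecy capacity region $\cC_s$ is defined in the same way, using only pairs with $\tau_n\to0$.
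\end{definition}

The \emph{two-message problem} is the one with constant $M_c$ and $M_0$. We use the same symbols for its regions, viewed as sets of pairs $(R_1,R_2)$.

The relevant scale for the leakage will be
\[
s_n=\sqrt{n\log(1/\epsilon_n)}.
\]
An admissible pair is \emph{subcritical} if $\liminf\tau_n/s_n=0$, and \emph{supercritical} if $\tau_n/s_n\to\infty$. Strong secrecy is subcritical, and so is weak secrecy with exponentially small error probability. A supercritical pair has $\tau_n\to\infty$ and $\log(1/\epsilon_n)=o(n)$, so it is met by any codes with exponentially small error probability and vanishing leakage.

All our converses start from the following lemma, which also holds for the Gaussian channel.

\begin{lemma}
\label{lem:exp}
Let $(R_c,R_0,R_1,R_2)$ be achievable with an admissible pair. For large $n$, one can condition $(M,X^n)$ on an event of probability at least $1-\sqrt{\epsilon_n}$ so that the following holds under the new law. The error probability given $(M,X^n)$ is at most $\sqrt{\epsilon_n}$, and
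\begin{align}
\I(M_1;Z^n)&\le2\tau_n+2,\label{eq:leak}\\
\I(M;Y_j^n)&\ge n(R_c+R_0+R_j)-o(n),\qquad j=1,2,\label{eq:rel}\\
\I(M;Z^n)&\le n\big(R_c+\min[R_1,R_2]\big)+o(n).\label{eq:sec}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:exp}.
\end{IEEEproof}

\section{The Capacity Region With a Dominated Receiver}
\label{sec:main}
\subsection{Achievable Rate Region}
One scheme serves for the whole paper. As in \cite{CKS,MSB}, a one-time pad is used both as a cloud center and as part of the wiretap randomization.

\begin{proposition}
\label{prop:ach}
Fix $U-V-X-(Y_1,Y_2,Z)$, either finite or, for the Gaussian channel, jointly Gaussian with $\E X^2<P$. Let $R_0=0$ and $R_1\ge R_2=R_a+R_b$ with $R_a,R_b\ge0$. Let $\rho\ge R_b$, and suppose that
\begin{gather}
R_c+R_a=0\quad\text{or}\quad R_c+R_a<\min\big[\I(U;Y_2),\I(U;Z)\big],\label{eq:c1}\\
R_1-R_2+\rho<\I(V;Y_1|U),\label{eq:c2}\\
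R_c+R_a+R_1-R_2+\rho<\I(V;Y_1).\label{eq:c3}
\end{gather}
(i) If $\rho>\I(V;Z|U)$, and either $R_b=0$ or $\rho<\I(V;Y_2|U)$, the rates are achievable with exponentially small error probability and leakage.

\noindent(ii) If $R_b>0$ and $\I(V;Z|U)\le\rho\le\I(V;Y_2|U)$, the rates are achievable with every supercritical pair.
\end{proposition}

\begin{IEEEproof}
Put $d_n=0$ in case (i) and $d_n=\sqrt{s_n\tau_n}$ in case (ii). In the latter case $d_n/s_n\to\infty$ and $d_n=o(\tau_n)$.

\textbf{1. Message sets:} Let $\cM_c,\cM_a,\cM_b,\cM_s,\cM_r$ be cyclic groups of sizes
\[
\lceil e^{nR_c}\rceil,\quad\lceil e^{nR_a}\rceil,\quad\lceil e^{nR_b-d_n}\rceil,\quad\lceil e^{n(R_1-R_2)}\rceil,\quad\lceil e^{n(\rho-R_b)}\rceil.
\]
Take $\cM_2=\cM_a\times\cM_b$ and $M_1=(M_s,M_k)\in\cM_s\times\cM_2$. For large $n$, the number $N=|\cM_b||\cM_r|$ satisfies $0\le\log N-(n\rho-d_n)\le\log4$.

\textbf{2. Random codebook:} Draw the words $u^n(m_c,m_a)$ independently from $Q^n(u^n)$. For each of them, draw the words $v^n(m_c,m_a,m_s,m_b,m_r)$ independently from $Q^n(v^n|u^n)$.

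\textbf{3. Encoder:} Compute $(M_a,M_b)=M_k+M_2$ and choose $M_r$ uniformly. Generate $X^n$ from the selected word $v^n$ through $Q^n(x^n|v^n)$.

\textbf{4. Decoders:} Fix a small $\gamma>0$. Each decoder looks for the unique candidate whose information densities exceed their thresholds. Each threshold is the mean of that density for the transmitted word, minus $n\gamma$. Receiver 1 finds all indices, testing both $\imath(v^n;y_1^n|u^n)$ and $\imath(v^n;y_1^n)$. Receiver 2 and the eavesdropper find $(m_c,m_a)$, testing $\imath(u^n;y_2^n)$ and $\imath(u^n;z^n)$, unless $R_c+R_a=0$. If $R_b>0$, Receiver 2, which knows $m_s$, then finds $(m_b,m_r)$ by testing $\imath(v^n;y_2^n|u^n)$. In case (ii) the threshold of this last test is changed to $\log N+d_n/2$. Both receivers remove the pad using the message they know.

\textbf{5. Reliability analysis:} A wrong candidate passes the relevant test with threshold $t$ with probability at most $e^{-t}$. For Receiver 1, the first test is the relevant one within the true cloud, and the second is the relevant one outside it. For the transmitted word, each density is a sum of i.i.d.\ terms whose moment generating function is finite near zero. By \eqref{eq:c1}--\eqref{eq:c3}, the assumption in (i) and Chernoff's bound, every error event is therefore exponentially unlikely, except for the last test in case (ii). That test fails with probability at most $e^{-d_n/2}+e^{-cd_n^2/n}$ for some $c>0$, since $\rho\le\I(V;Y_2|U)$. Hence the mean error probability in case (ii) is $o(\epsilon_n)$.

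\textbf{6. Secrecy analysis:} The index tuple $(M_c,M_a,M_s,M_b,M_r)$ is uniform. It is independent of $M_2$, and it is also independent of $M_k$. Thus $\I(M_2;Z^n)=0$ and
\[
\I(M_1;Z^n)=\I(M_s;Z^n)\le\I(M_s;Z^n|M_cM_a).
\]
Given $(m_c,m_a,m_s)$, the law of $Z^n$ is a uniform mixture over $N$ words. The last term is at most the average divergence of this mixture from $Q^n(\cdot|u^n)$. We apply Jensen's inequality to the $N-1$ words that were not sent, as in \cite{Hayashi,HK}. The mean leakage is then at most
\[
\E\log\big(1+e^{\imath}/N\big),\qquad\imath=\imath(V^n;Z^n|U^n).
\]
In case (i) this is exponentially small, by $\log(1+x)\le x^\lambda/\lambda$ with a small $\lambda>0$. In case (ii) it is at most
\[
\log2+\E\big|\imath-n\I(V;Z|U)\big|+d_n=O(\sqrt n)+d_n=o(\tau_n).
\]
By Markov's inequality, some codebook has error probability and leakage within a constant factor of their means. In the Gaussian case the power constraint fails with probability at most $\E X^2/P<1$, so it can be met as well by enlarging this constant.
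\end{IEEEproof}

\begin{remark}
\label{rem:diag}
If $R_0=0$ and $R_1=R_2$, one can send $(M_c,M_1+M_2)$ with an ordinary multicast code. The leakage is zero. The error probability is exponentially small if $R_c+R_2$ is below $\I(X;Y_1)$, $\I(X;Y_2)$ and, when $R_c>0$, also $\I(X;Z)$.
\end{remark}

\subsection{Secrecy Capacity When the Eavesdropper Is Less Noisy Than One Receiver}
Let $\cA$ be the set of all $(R_c,R_0,R_1,R_2)\in\mathbb R_+^4$ with $R_0=0$, $R_2\le R_1$ and
\begin{equation}
\begin{aligned}
R_c+R_2&\le\I(U;Y_2)\\
R_1-R_2&\le\I(V;Y_1|U)-\I(V;Z|U)\\
R_c+R_1&\le\I(V;Y_1)-\I(V;Z|U)
\end{aligned}
\label{eq:A}
\end{equation}
for some chain $U-V-X-(Y_1,Y_2,Z)$. By the support lemma \cite[Appendix C]{EGK}, it suffices to take $|\mathcal U|\le|\mathcal X|+2$ and $|\mathcal V|\le(|\mathcal X|+1)(|\mathcal X|+2)$. In particular, $\cA$ is compact.

\begin{theorem}
\label{thm:main}
Consider a discrete memoryless channel with $Z\succeq Y_2$ and arbitrary $Y_1$.

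\noindent(i) If $Y_2$ has a common letter, then $\cC_s=\cA$. Moreover, $\cC(\epsilon,\tau)\subseteq\cA$ for every subcritical pair.

\noindent(ii) If $Z\succ Y_2$, then $\cC_s=\cC_w=\cA$.
\end{theorem}

The converse needs two lemmas. The first is the second-order Fano inequality of Liu, van Handel and Verd\'u \cite[Section 3]{LHV}, in a form that allows side information and a stochastic encoder.

\begin{lemma}
\label{lem:fano}
Let $M-X^n-Y^n$, where $M$ is finite, $n\ge4$, and $Y^n$ is the output of a memoryless channel. Let $M_1$ be a function of $M$. Suppose that some function of $(M_1,Y^n)$ equals $M$ with conditional probability at least $1/2$ given $(M,X^n)$, almost surely. Then $\Hh(M|M_1Y^n)$ is at most $(|\mathcal Y|+1)\sqrt n$ for a discrete channel, and at most $2\sqrt n$ for a channel that adds Gaussian noise.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:fano}.
\end{IEEEproof}

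The second lemma is the main tool. Let $\bar Z^n$ be obtained from $Z^n$ by erasing each letter independently with probability $\delta_n\in(0,1]$, and put
\[
\Delta_n=\I(M;Z^n)-\I(M;\bar Z^n).
\]

\begin{lemma}
\label{lem:rigid}
Consider a sequence of chains $M-X^n-Z^n$ over a fixed discrete memoryless channel, with $M$ finite. If $\Delta_n=o(n\delta_n)$, then there are finite random variables $W$, generated from $X^n$ and fresh randomness only, such that
\begin{equation}
\I(M;W)\le\I(M;Z^n)\qquad\text{and}\qquad\I(M;Z^n|W)=o(n).
\label{eq:W}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:rigid}.
\end{IEEEproof}

The choice $W=Z^n$ would satisfy \eqref{eq:W}, but it depends on the channel noise and so cannot enter an auxiliary random variable. The lemma removes this dependence.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
For achievability, take a point of $\cA$ and multiply it by a factor slightly below one. If $R_1=R_2$, Remark \ref{rem:diag} applies, since $\I(X;Z)\ge\I(X;Y_2)$. Otherwise use Proposition \ref{prop:ach}(i) with $R_b=0$ and $\rho$ slightly above $\I(V;Z|U)$. Hence $\cA\subseteq\cC_s$.

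For the converse, we work under the law given by Lemma \ref{lem:exp}. Lemma \ref{lem:ln} gives $\I(M;Y_2^n)\le\I(M;Z^n)$. Together with \eqref{eq:rel} and \eqref{eq:sec}, this yields
\begin{equation}
R_0=0\qquad\text{and}\qquad R_2\le R_1.
\label{eq:order}
\end{equation}

\textbf{1. Stability under erasures:} Since $\bar Z^n$ is a degraded version of $Z^n$, the chain rule and \eqref{eq:leak} give
\begin{equation}
\Delta_n=\I(M_1;Z^n|\bar Z^n)+\I(M;Z^n|M_1\bar Z^n)\le2\tau_n+2+\Hh(M|M_1\bar Z^n).
\label{eq:Delta}
\end{equation}
We choose $\delta_n$ so that the right side is $o(n\delta_n)$.

In case (ii), take $\delta_n=1-\eta$. Then $\I(U;\bar Z)=\eta\,\I(U;Z)$ for every $U$, so $\bar Z\succeq Y_2$. Lemma \ref{lem:ln} and Fano's inequality give $\Hh(M|M_1\bar Z^n)\le\Hh(M|M_1Y_2^n)=o(n)$, as required.

In case (i), consider a subcritical pair. It stays subcritical if $\epsilon_n$ is replaced by $\max[\epsilon_n,e^{-n}]$, so we may assume from the start that $\epsilon_n\ge e^{-n}$. Pass to a subsequence on which $\tau_n=o(s_n)$, and take
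\[
\delta_n=\frac{\sqrt\beta\,s_n}{2n}\le\frac12.
\]
Let $\hat Y_2$ be obtained by replacing $Y_2$ with the common letter $y_0$ with probability $\delta_n$. It is a function of an erased version of $Y_2$, so $\bar Z\succeq\hat Y_2$. For each input $x$, the $\chi^2$-divergence of the law of $\hat Y_2$ from that of $Y_2$ equals
\[
\delta_n^2\big(1/Q(y_0|x)-1\big)\le\delta_n^2/\beta.
\]
Apply the decoder of Receiver 2 to $(M_1,\hat Y_2^n)$. By the Cauchy--Schwarz inequality, its error probability given $(M,X^n)$ is at most
\begin{equation}
\epsilon_n^{1/4}\big(1+\delta_n^2/\beta\big)^{n/2}\le\epsilon_n^{1/4}e^{n\delta_n^2/(2\beta)}=\epsilon_n^{1/8}.
\label{eq:cs}
\end{equation}
For large $n$, Lemmas \ref{lem:ln} and \ref{lem:fano} now give
\[
\Hh(M|M_1\bar Z^n)\le\Hh(M|M_1\hat Y_2^n)=O(\sqrt n).
\]
Thus $\Delta_n=O(\tau_n+\sqrt n)=o(s_n)=o(n\delta_n)$.

\textbf{2. Auxiliary random variables:} In both cases, Lemma \ref{lem:rigid} provides a variable $W$ that satisfies \eqref{eq:W} and $(M,W)-X^n-(Y_1^n,Y_2^n,Z^n)$. Put $U_i=(W,Y_1^{i-1},Z_{i+1}^n)$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define $U=(U_T,T)$ and $V=(M,U)$, and let $X,Y_1,Y_2,Z$ be the letters at time $T$. Then $U-V-X-(Y_1,Y_2,Z)$ holds. Writing $\Theta=\I(V;Y_1|U)-\I(V;Z|U)$, we obtain from \eqref{eq:csum} and \eqref{eq:W} that
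\begin{equation}
\I(M;Y_1^n|W)=n\Theta+o(n).
\label{eq:Theta}
\end{equation}

\textbf{3. Rate bounds:} For the difference of the individual rates, we have
\begin{align*}
n(R_1-R_2)&\overset{(a)}{\le}\I(M;Y_1^n)-\I(M;Z^n)+o(n)\\
&\le\I(M;W)+\I(M;Y_1^n|W)-\I(M;Z^n)+o(n)\overset{(b)}{\le}n\Theta+o(n),
\end{align*}
where $(a)$ uses \eqref{eq:rel} and \eqref{eq:sec}, and $(b)$ uses \eqref{eq:W} and \eqref{eq:Theta}. For Receiver 1, we have
\begin{align*}
n(R_c+R_1)&\le\I(W;Y_1^n)+\I(M;Y_1^n|W)+o(n)\\
&\le\sum_{i=1}^n\I(U_i;Y_{1i})+n\Theta+o(n)\le n\big[\I(V;Y_1)-\I(V;Z|U)\big]+o(n).
\end{align*}
For Receiver 2, we have
\begin{align*}
n(R_c+R_2)&\le\I(W;Y_2^n)+\I(M;Y_2^n|W)+o(n)\\
&\overset{(a)}{\le}\sum_{i=1}^n\I(WY_{2,i+1}^n;Y_{2i})+o(n)\\
&\overset{(b)}{\le}\sum_{i=1}^n\I(WZ_{i+1}^n;Y_{2i})+o(n)\le n\I(U;Y_2)+o(n).
\end{align*}
Here $(a)$ holds because $\I(M;Y_2^n|W)\le\I(M;Z^n|W)=o(n)$ by Lemma \ref{lem:ln}. Step $(b)$ is Lemma \ref{lem:ln} applied to the letters $i+1,\dots,n$, with $S=Y_{2i}$.

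So \eqref{eq:A} holds up to $o(1)$. The cardinality bounds allow us to pass to a convergent subsequence of distributions, which completes the proof.
\end{IEEEproof}

\section{Secrecy Capacity Regions: Weak Versus Strong}
\label{sec:ws}
From now on we consider the two-message problem, and $\cA$ denotes the region \eqref{eq:A} with $R_c=0$. Theorem \ref{thm:main} holds for this problem with the same proof.

\subsection{The Leakage Threshold for Equally Noisy Channels}
Let $\cB$ be the set of all $(R_1,R_2)\in\mathbb R_+^2$ with $R_2\le R_1$ and
\begin{equation}
R_2\le\I(X;Y_2),\qquad R_1-R_2\le\I(V;Y_1|U)-\I(V;Z|U),\qquad R_1\le\I(V;Y_1)
\label{eq:B}
\end{equation}
for some chain $U-V-X-(Y_1,Y_2,Z)$. The same cardinality bounds apply. The bounds on $R_1$ have the form found by Kang and Liu \cite{KL} for a wiretap channel with a key of rate $R_2$; the shared-key viewpoint is also used for the outer bound in \cite{CKS}.

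\begin{proposition}
\label{prop:B}
For every discrete memoryless channel, each point of $\cC_w$ with $R_2\le R_1$ lies in $\cB$, and each point of $\cC_w$ with $R_1=R_2$ lies in $\cC_s$. If $Y_2\succeq Z$, then $\cB\subseteq\cC(\epsilon,\tau)$ for every supercritical pair.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:rel}, every point of $\cC_w$ satisfies $R_j\le\I(X;Y_j)$ for $j=1,2$ and one input law. If $R_1=R_2$, the point therefore lies in $\cB$, with $U=V=X$, and in $\cC_s$ by Remark \ref{rem:diag}. For an achievable pair with $R_1>R_2$, define $U$ and $V$ as in the previous proof, with constant $W$. Then \eqref{eq:rel}, \eqref{eq:sec} and \eqref{eq:csum} give \eqref{eq:B} up to $o(1)$. Compactness proves the outer bound.

Now let $Y_2\succeq Z$ and take a point of $\cB$. Remark \ref{rem:diag} covers $R_1=R_2$. Otherwise, after scaling by a factor slightly below one, the last two inequalities in \eqref{eq:B} are strict. There are three cases.

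1) Suppose that $R_2<\I(V;Z)$ or $R_2\le\I(V;Z|U)$. Take $\rho=\I(V;Z|U)$ and $R_b=\min[R_2,\rho]$. Then $R_a=0$ or $R_a<\I(U;Z)\le\I(U;Y_2)$, so \eqref{eq:c1} holds. Condition \eqref{eq:c2} is the second inequality in \eqref{eq:B}. Condition \eqref{eq:c3} follows from \eqref{eq:c2} if $R_a=0$, and otherwise reads $R_1<\I(V;Y_1)$. If $R_b>0$, apply Proposition \ref{prop:ach}(ii). If $R_b=0$, increase $\rho$ slightly and apply part (i).

2) Suppose that $\I(V;Z)\le R_2\le\I(X;Z)$. Append to $V$ an erased copy of $X$, with the erasure probability chosen so that the new variable $V'$ has $\I(V';Z)=R_2$. Then $R_1<\I(V';Y_1)$, and the first case applies to $V'$ with constant $U$.

3) Suppose that $R_2>\I(X;Z)$. Apply Proposition \ref{prop:ach}(ii) with constant $U$, $V=X$ and $\rho=R_b=R_2$.
\end{IEEEproof}

\begin{theorem}
\label{thm:law}
Consider the two-message problem for a discrete memoryless channel in which $Y_2\equiv Z$ and $Y_2$ has a common letter. Then $\cC_s=\cA$ and $\cC_w=\cB$. Moreover, $\cC(\epsilon,\tau)\subseteq\cA$ for subcritical pairs and $\cC(\epsilon,\tau)=\cB$ for supercritical pairs.

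In particular, fix a leakage bound with $1\le\tau_n=o(n)$ and require only that the error probability vanishes. Then the capacity region is $\cB$ if $\tau_n/\sqrt n\to\infty$, and it is $\cA$ otherwise.
\end{theorem}
\begin{IEEEproof}
The first part combines Theorem \ref{thm:main}(i), \eqref{eq:order} and Proposition \ref{prop:B}. If $\tau_n/\sqrt n\to\infty$, the choice $\log(1/\epsilon_n)=\tau_n/\sqrt n$ is supercritical. Otherwise every choice of $\epsilon_n\to0$ is subcritical.
\end{IEEEproof}

\begin{corollary}
\label{cor:gap}
Let $Y_2\equiv Z$, and let the rows $Q(z|x)$ be pairwise distinct. Let $C_Z$ be the capacity of the channel to $Z$. If $\I(X;Y_1)>C_Z$ for an input law that achieves $C_Z$, then $(\I(X;Y_1),C_Z)\in\cB\setminus\cA$.
\end{corollary}
\begin{IEEEproof}
The point lies in $\cB$, with constant $U$ and $V=X$. In \eqref{eq:A}, the rate $R_2=C_Z$ forces $\I(U;Z)=C_Z$, and hence $\I(X;Z|U)=0$. Since the rows are distinct, $X$ is then a function of $U$. This forces $R_1=R_2$.
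\end{IEEEproof}

\begin{example}
\label{ex:bec}
Let $X$ be binary and $Y_1=X$. Let $Y_2$ and $Z$ be outputs of erasure channels with the same erasure probability $p\in(0,1)$. With $h=\Hh(X|U)$, the first two bounds in \eqref{eq:A} are at most $(1-p)(1-h)$ and $ph$. Uniform $V=X$ attains both, and the third bound is then redundant. Evaluating \eqref{eq:B} in the same way, we get
\begin{align*}
\cC_s&=\Big\{0\le R_2\le R_1:\ \frac{R_2}{1-p}+\frac{R_1-R_2}{p}\le1\Big\},\\
\cC_w&=\Big\{0\le R_2\le R_1:\ \max\Big[\frac{R_2}{1-p},\frac{R_1-R_2}{p}\Big]\le1\Big\}.
\end{align*}
Weak secrecy allows both receivers to reach their channel capacities $(1,1-p)$. In the same direction, strong secrecy allows exactly half of these rates.
\end{example}

\subsection{Equality and Discontinuity}
\begin{proposition}
\label{prop:eq}
If $Z$ is not less noisy than $Y_2$, then every point of $\cC_w$ with $R_2\le R_1$ lies in $\cC_s$. Consequently, $\cC_s=\cC_w$ for the two-message problem whenever $Z$ is less noisy than neither receiver.
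\end{proposition}
\begin{IEEEproof}
By Proposition \ref{prop:B}, it suffices to treat an achievable pair with $R_1>R_2$. Choose $V'-X-(Y_2,Z)$ with $g=\I(V';Y_2)-\I(V';Z)>0$. Fix a small $\gamma>0$, and take $n$ so large that the $o(n)$ terms in \eqref{eq:rel} and \eqref{eq:sec} are at most $n\gamma$.

Put $\ell=\lceil3n\gamma/g\rceil$ and regard $n+\ell$ channel uses as one letter. Let $V$ consist of $M$, which drives the first $n$ uses as in Lemma \ref{lem:exp}, and of $\ell$ independent copies of $V'$. Put $\kappa=n(R_2+\gamma)+\ell\,\I(V';Z)$. Then
\[
\I(V;Z^{n+\ell})\le\kappa,\qquad\I(V;Y_2^{n+\ell})\ge\kappa+n\gamma,\qquad\I(V;Y_1^{n+\ell})\ge n(R_1-\gamma).
\]
Take the rates $R_1'=n(R_1-2\gamma)$ and $R_2'=\kappa+n\gamma/2$ per letter. For small $\gamma$ and large $n$ we have $R_1'>R_2'$. Proposition \ref{prop:ach}(i) applies with constant $U$ and $\rho=R_b=R_2'$. Divide the rates by $n+\ell$, and let $n\to\infty$ and then $\gamma\to0$. The second claim follows by exchanging the receivers.
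\end{IEEEproof}

\begin{corollary}
Let $Q$ satisfy the assumptions of Theorem \ref{thm:law}, with $\cA\ne\cB$. Then both $\cC_s$ and $\cC_w$ are discontinuous at $Q$ in the Hausdorff metric, among channels with the same alphabets.
\end{corollary}
\begin{IEEEproof}
Obtain $Q'$ from $Q$ by replacing $Z$ with an independent uniform letter with probability $\lambda>0$. Obtain $Q''$ by doing the same to $Y_2$. Each replacement multiplies every mutual information with that output by at most $1-\lambda$.

Passing to $Q'$ does not increase the leakage, so $\cB\subseteq\cC_w(Q')$. The channel to $Y_2$ has positive capacity, since otherwise $\cA=\cB$. Hence Proposition \ref{prop:eq} applies to $Q'$, and $\cB\subseteq\cC_s(Q')$. Theorem \ref{thm:main}(ii) applies to $Q''$ and gives $\cC_w(Q'')\subseteq\cA$, where $\cA$ is evaluated for $Q$. Both channels tend to $Q$ as $\lambda\to0$, while $\cA$ is a compact proper subset of $\cB$.
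\end{IEEEproof}

\subsection{Discussion}
1. Privacy amplification \cite{MW} does not close the gap in Theorem \ref{thm:law}. It replaces $M_1$ by a slightly shorter hash value. Receiver 2 then knows only this value, whereas its decoder needs all of $M_1$. Proposition \ref{prop:eq} shows that any positive wiretap capacity to Receiver 2 removes the obstacle.

2. Theorem 3 of \cite{MSB} is stated under strong secrecy for $Y_1\succeq Z$ and $Y_2\succeq Z$. In Example \ref{ex:bec}, its individual secrecy region is $\cC_w$ and not $\cC_s$. That statement therefore needs an exception for equally noisy channels. The corresponding result \cite[Theorem 6]{CKS} concerns weak secrecy and agrees with Theorem \ref{thm:law}.

3. The factor two in Example \ref{ex:bec} is the largest possible. On any discrete memoryless channel, let $(R_1,R_2)\in\cC_w$ with $R_1\ge R_2$. Then \eqref{eq:B} holds. So $(R_2,R_2)\in\cC_s$ by Remark \ref{rem:diag}, and $(R_1-R_2,0)\in\cC_s$ by Proposition \ref{prop:ach}(i). Time sharing gives $(R_1,R_2)/2\in\cC_s$.

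4. The common letter cannot simply be dropped from Theorem \ref{thm:main}(i). Let $Y_1=X=(T,B)$ consist of two bits. Let each of $Y_2$ and $Z$ be a pair of bits, with $B$ in position $T$ and a fresh uniform bit in the other position. For $M_1=(M_s,M_k)$, send $T=M_s$ and $B=M_k+M_2$. This achieves $(2,1)$ with no error and no leakage. By Corollary \ref{cor:gap}, this point is outside $\cA$.

\section{The Gaussian Channel}
\label{sec:gauss}
Let $Y_j=X+N_j$ and $Z=X+N_e$, where the noises are Gaussian with positive variances $\sigma_j^2$ and $\sigma_e^2$. Codes must satisfy $\E\|X^n\|^2\le nP$. Label the receivers so that $\sigma_1\le\sigma_2$, and put $\sC(x)=\frac12\log(1+x)$. Let $\cA_G$ be the set of pairs in $\mathbb R_+^2$ that satisfy
\[
R_2\le\sC\Big(\frac{P-\alpha}{\alpha+\sigma_2^2}\Big),\qquad
0\le R_1-R_2\le\Big[\sC\Big(\frac{\alpha}{\sigma_1^2}\Big)-\sC\Big(\frac{\alpha}{\sigma_e^2}\Big)\Big]^+
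\]
for some $\alpha\in[0,P]$. Let $\cB_G$ be the set of pairs in $\mathbb R_+^2$ that satisfy
\[
R_j\le\sC(P/\sigma_j^2),\qquad R_j-R_{3-j}\le\sC(P/\sigma_j^2)-\sC(P/\sigma_e^2),\qquad j=1,2.
\]

\begin{theorem}
\label{thm:gauss}
For the two-message problem on the scalar Gaussian channel, the following holds.

\noindent(i) If $\sigma_e<\sigma_2$, then $\cC_s=\cC_w=\cA_G$.

\noindent(ii) If $\sigma_e=\sigma_2$, then $\cC_s=\cA_G$ and $\cC_w=\cB_G$. Moreover, $\cC(\epsilon,\tau)\subseteq\cA_G$ for subcritical pairs and $\cC(\epsilon,\tau)=\cB_G$ for supercritical pairs.

\noindent(iii) If $\sigma_e>\sigma_2$, then $\cC_s=\cC_w=\cB_G$.
\end{theorem}

\begin{remark}
The weak secrecy regions for an eavesdropper on one side of both receivers are due to \cite{CKS}. Part (i) with $\sigma_1<\sigma_e<\sigma_2$ is the mixed case left open there. Our proof follows a code as the noise level varies, a viewpoint used for other broadcast and wiretap codes in \cite{Bustin}.
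\end{remark}

\begin{IEEEproof}
For achievability we use Gaussian inputs of power slightly below $P$ and take closures. Remark \ref{rem:diag} covers $R_1=R_2$. For the rest of $\cA_G$, when $\sigma_e\le\sigma_2$, let $V=X$ be the sum of $U$ and an independent variable of variance $\alpha$. Apply Proposition \ref{prop:ach}(i) with $R_b=0$ and $\rho$ slightly above $\I(X;Z|U)$. Condition \eqref{eq:c3} follows from \eqref{eq:c1} and \eqref{eq:c2}, because $\I(U;Y_1)\ge\I(U;Y_2)$.

For $\cB_G$, when $\sigma_e\ge\sigma_2$, consider $R_1>R_2$. Take constant $U$, $V=X$, $R_b=R_2$ and $\rho=\max[R_2,\I(X;Z)]$. If $\sigma_e>\sigma_2$ or $R_2=0$, increase $\rho$ slightly and use Proposition \ref{prop:ach}(i). Otherwise use part (ii). For $R_2>R_1$, exchange the receivers.

For the converses, we work under the law given by Lemma \ref{lem:exp}. Its power is at most $P_n=P/(1-\sqrt{\epsilon_n})$.

\textbf{1. Fisher information:} Put $X(t)=X^n+\sqrt t\,G^n$, where $G^n$ is independent standard Gaussian noise, and let $F(t)=\I(M;X(t))$. Let $J(t)$ be the trace of the Fisher information matrix of $X(t)$. Let $J_M(t)$ be the same quantity conditioned on $M$ and averaged over $M$. We use three standard facts; see \cite{DCT}.
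\begin{itemize}
\item De Bruijn's identity gives $F'(t)=\frac12[J(t)-J_M(t)]$.
\item The Cram\'er--Rao inequality and convexity give $n/(t+P_n)\le J(t)\le J_M(t)\le n/t$.
\item The Fisher information inequality gives $J(t+s)\le\lambda^2J(t)+(1-\lambda)^2n/s$ for $\lambda\in[0,1]$. By averaging, the same holds for $J_M$.
\end{itemize}
Define $a(t)=n/J(t)-t$ and $b(t)=n/J_M(t)-t$. Then $0\le b\le a\le P_n$. Optimizing $\lambda$ shows that $a$ and $b$ are nondecreasing. Since $F(t)\to0$ as $t\to\infty$,
\begin{equation}
F(t)=\frac n2\int_t^\infty\Big[\frac1{s+b(s)}-\frac1{s+a(s)}\Big]ds.
\label{eq:F}
\end{equation}
By \eqref{eq:rel} and \eqref{eq:sec},
\begin{equation}
nR_j\le F(\sigma_j^2)+o(n),\qquad n(R_j-R_{3-j})\le F(\sigma_j^2)-F(\sigma_e^2)+o(n).
\label{eq:G}
\end{equation}
If $\sigma_e\ge\sigma_2$, inserting $b\ge0$ and $a\le P_n$ in \eqref{eq:F} proves $\cC_w\subseteq\cB_G$. If $\sigma_e\le\sigma_2$, then \eqref{eq:G} gives $R_2\le R_1$. If also $\sigma_e\le\sigma_1$, it gives $R_1=R_2\le\sC(P/\sigma_2^2)$, which is $\cA_G$. It remains to prove the outer bound $\cA_G$ for $\sigma_1<\sigma_e\le\sigma_2$.

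\textbf{2. Stability under extra noise:} We find a bounded sequence $\delta_n>0$ such that $t_n'=(1+\delta_n)\sigma_e^2\ge\sigma_2^2$ and
\begin{equation}
F(\sigma_e^2)-F(t_n')=o(n\delta_n).
\label{eq:Gstab}
\end{equation}
As in \eqref{eq:Delta}, the left side is at most $2\tau_n+2+\Hh(M|M_1,X(t_n'))$. In case (i), take $t_n'=\sigma_2^2$ and use Fano's inequality.

In case (ii), consider a subcritical pair. As before, assume that $\epsilon_n\ge e^{-n}$ and pass to a subsequence with $\tau_n=o(s_n)$. Take $\delta_n=s_n/(2n)\le1/2$. The likelihood ratio of the noise with variance $t_n'$ to the noise with variance $\sigma_2^2$ has second moment $(1-\delta_n^2)^{-n/2}\le e^{n\delta_n^2}$. As in \eqref{eq:cs}, the decoder of Receiver 2 applied to $X(t_n')$ has conditional error probability at most $\epsilon_n^{1/8}$. Lemma \ref{lem:fano} gives $\Hh(M|M_1,X(t_n'))\le2\sqrt n$, and \eqref{eq:Gstab} follows.

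\textbf{3. Rate bounds:} The integrand in \eqref{eq:F} is at least $(a(s)-b(s))/(s+P_n)^2$. By \eqref{eq:Gstab}, there are therefore points $t_n\in[\sigma_e^2,t_n']$ with $a(t_n)-b(t_n)\to0$. Along a subsequence, $a(t_n)$ and $b(t_n)$ tend to a common limit $\alpha\in[0,P]$.

For $s\le t_n$ we use $a(s)\le a(t_n)$ and $b(s)\ge0$. Then \eqref{eq:G} gives
\[
R_1-R_2\le\frac12\int_{\sigma_1^2}^{\sigma_e^2}\Big[\frac1s-\frac1{s+\alpha}\Big]ds=\sC\Big(\frac\alpha{\sigma_1^2}\Big)-\sC\Big(\frac\alpha{\sigma_e^2}\Big).
\]
For $s\ge t_n$ we use $b(s)\ge b(t_n)$ and $a(s)\le P_n$. Since $F(\sigma_2^2)\le F(\sigma_e^2)=F(t_n')+o(n)$ and $t_n'\ge\sigma_2^2$, we get
\[
R_2\le\frac12\int_{\sigma_2^2}^{\infty}\Big[\frac1{s+\alpha}-\frac1{s+P}\Big]ds=\sC\Big(\frac{P-\alpha}{\alpha+\sigma_2^2}\Big).
\]
Hence $(R_1,R_2)\in\cA_G$.
\end{IEEEproof}

\section{Conclusion}
We determined the strong individual secrecy capacity region when the eavesdropper is less noisy than one receiver, provided that this relation is strict or that receiver has a common letter. In these cases an optimal code lets the dominated receiver use its side information only to remove a one-time pad. For two messages, we solved the scalar Gaussian channel, and for equally noisy channels with a common letter we located the leakage at which a second region takes over. Three cases remain open: the weak secrecy region when $Z\succeq Y_2$ is neither strict nor an equivalence, the strong secrecy region when the relation is not strict and there is no common letter, and the capacity region of channels with no ordering.

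\appendices
\section{Proof of Lemma \ref{lem:exp}}
\label{app:exp}
Let $K$ be the indicator of the event that the error probability given $(M,X^n)$ is at most $\sqrt{\epsilon_n}$. By Markov's inequality, $\pi=\Pp[K=1]\ge1-\sqrt{\epsilon_n}$, which exceeds $1/2$ for large $n$. Since $K$ is a function of $(M,X^n)$, conditioning on $K=1$ does not change the channel. For $j=1,2$,
\[
\pi\,\I(M_0M_j;Z^n|K=1)\le\I(M_0M_j;Z^nK)\le\tau_n+\log2.
\]
This gives \eqref{eq:leak}. Under the new law, it also gives
\[
\I(M;Z^n)\le\I(M_0M_j;Z^n)+\Hh(M_cM_{3-j})\le n(R_c+R_{3-j})+o(n),
\]
which is \eqref{eq:sec}. Every value of $M$ now has probability at most $1/(\pi|\cM|)$, where $\cM$ is the set of message tuples. Hence $\Hh(M)\ge\log|\cM|-\log2$. Finally,
\[
\I(M;Y_j^n)\ge\Hh(M)-\log|\cM_{3-j}|-\Hh(M|M_{3-j}Y_j^n).
\]
The last term is $o(n)$ by Fano's inequality, which proves \eqref{eq:rel}.\hfill\IEEEQED

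\section{Proof of Lemma \ref{lem:fano}}
\label{app:fano}
We follow the method of \cite{LHV}. For $\theta\in(0,1)$ and a set $D$ of positive measure, reverse hypercontractivity gives
\begin{equation}
\E_\mu\log T_\theta\mathbf 1_D\ge\theta^{-1}\log\mu(D)
\label{eq:rh}
\end{equation}
in each of two settings. In the first, $\mu=\bigotimes_i\mu_i$ is a finite product probability measure and $T_\theta=\bigotimes_i[(1-\theta)\mathrm{Id}+\theta\E_{\mu_i}]$ \cite{MOS}. In the second, $\mu$ is the law of a standard Gaussian vector $G^n$ and $T_\theta f(y^n)=\E f(\sqrt{1-\theta}\,y^n+\sqrt\theta\,G^n)$ \cite{Borell}.

Take $\theta=n^{-1/2}\le1/2$. Let $D_m$ be the set of outputs that are decoded to $m$ when the side information is the corresponding value $m_1$. For fixed $m_1$ these sets are disjoint. We use the bound $\Hh(M|M_1Y^n)\le-\E\log q(M,Y^n)$, which holds for every $q\ge0$ whose sum over the messages with a given $m_1$ is at most one.

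For a discrete channel, let $\Lambda=\bigotimes_i[(1-\theta)\mathrm{Id}+\theta\Sigma_i]$, where $\Sigma_i$ sums over the $i$th coordinate. The function
\[
q(m,y^n)=(1-\theta+\theta|\mathcal Y|)^{-n}\,\Lambda\mathbf 1_{D_m}(y^n)
\]
is a valid choice. For $\mu=Q^n(\cdot|x^n)$ we have $\Lambda\mathbf 1_{D_m}\ge T_\theta\mathbf 1_{D_m}$. Applying \eqref{eq:rh} given $(M,X^n)$, we obtain
\[
\Hh(M|M_1Y^n)\le n\theta|\mathcal Y|+\theta^{-1}\log2\le(|\mathcal Y|+1)\sqrt n.
\]

For a Gaussian channel, scale the noise variance to one. Write $Y^n=\tilde Y^n+\sqrt\theta\,G^n$, where $\tilde Y^n$ is $X^n$ plus noise of variance $1-\theta$. Take $q(m,y^n)=\Pp[y^n+\sqrt\theta\,G^n\in D_m]$. Applying \eqref{eq:rh} to the sets $D_m-x^n$ gives $\Hh(M|M_1\tilde Y^n)\le\theta^{-1}\log2$. Furthermore,
\[
\Hh(M|M_1Y^n)-\Hh(M|M_1\tilde Y^n)\le\I(X^n;\tilde Y^n|Y^n)=\I(X^n;\tilde Y^n)-\I(X^n;Y^n)\le\frac n2\log\frac1{1-\theta}.
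\]
The last step holds because the differential entropy of $\tilde Y^n$ is at most that of $Y^n$. The right side is at most $n\theta$, so the total is at most $2\sqrt n$.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem:rigid}}
\label{app:rigid}
Choose integers $k=k_n\to\infty$ with $k\Delta_n=o(n\delta_n)$. Given $Z^n$, draw $W_1,\dots,W_k$ from the posterior law of $M$, independently of each other and of $M$, $X^n$ and the erasures. Put $W=(W_1,\dots,W_k)$. The data processing inequality gives $\I(M;W)\le\I(M;Z^n)$.

\textbf{1. The samples exhaust the eavesdropper's information:} This step is a chain rule argument of the kind used in pinning lemmas \cite{Montanari,RT}. Put $W_0=M$. Given $Z^n$, the variables $W_0,\dots,W_k$ are i.i.d. Hence the numbers
\[
c_j=\I(W_j;Z^n|W_0^{j-1})=\Hh(W_j|W_0^{j-1})-\Hh(M|Z^n),\qquad j=0,\dots,k,
\]
are nonincreasing. Their sum is at most $n\log|\mathcal Z|$. By exchangeability,
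\begin{equation}
\I(M;Z^n|W)=c_k\le\frac{n\log|\mathcal Z|}{k+1}=o(n).
\label{eq:pin}
\end{equation}

\textbf{2. The samples depend little on the noise:} Each triple $(W_j,Z^n,\bar Z^n)$ has the law of $(M,Z^n,\bar Z^n)$. Therefore
\begin{equation}
\I(W;Z^n|X^n\bar Z^n)=\Hh(W|X^n\bar Z^n)-k\Hh(M|Z^n)\le k\big[\Hh(M|\bar Z^n)-\Hh(M|Z^n)\big]=k\Delta_n.
\label{eq:kD}
\end{equation}
The letters of $Z^n$ are independent given $X^n$. For every set $S$ of positions, it follows that
\[
\I(W;Z_S|X^n)=\sum_{i\in S}\big[\Hh(Z_i|X^n)-\Hh(Z_i|WX^nZ_{S\cap\{1,\dots,i-1\}})\big]\le\sum_{i\in S}\I(W;Z_i|X^nZ^{i-1}).
\]
Averaging over the set of unerased positions gives $\I(W;\bar Z^n|X^n)\le(1-\delta_n)\I(W;Z^n|X^n)$. The left side of \eqref{eq:kD} equals $\I(W;Z^n|X^n)-\I(W;\bar Z^n|X^n)$, so
\begin{equation}
\I(W;Z^n|X^n)\le k\Delta_n/\delta_n=o(n).
\label{eq:noise}
\end{equation}

\textbf{3. Removing the remaining dependence:} Marton's transportation inequality \cite{Marton} states that any law $\nu$ on $\mathcal Z^n$ and any product law $\mu$ have a coupling with expected Hamming distance at most $\sqrt{nD(\nu\|\mu)/2}$. For each $(x^n,w)$, apply it to the conditional law of $Z^n$ and to $\mu=Q^n(\cdot|x^n)$. Since $M-(X^n,W)-Z^n$, this produces a sequence $\hat Z^n$ whose law given $(M,X^n,W)$ is $Q^n(\cdot|X^n)$.

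By Jensen's inequality and \eqref{eq:noise}, the expected Hamming distance between $Z^n$ and $\hat Z^n$ is at most $\sqrt{n\I(W;Z^n|X^n)/2}=o(n)$. Fano's inequality, applied letter by letter, gives $\Hh(\hat Z^n|Z^n)=o(n)$. With \eqref{eq:pin}, we obtain
\[
\I(M;\hat Z^n|W)\le\I(M;Z^n|W)+\Hh(\hat Z^n|Z^n)=o(n).
\]
Because $M-X^n-W$, the law of $(M,X^n,W,\hat Z^n)$ is $Q(m,x^n)Q(w|x^n)Q^n(z^n|x^n)$. We may therefore generate $W$ from $X^n$ through $Q(w|x^n)$ using fresh randomness. The true channel output then takes the place of $\hat Z^n$, and the law of $(M,W)$ is unchanged. This proves \eqref{eq:W}.\hfill\IEEEQED

\end{document}
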